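# Can Extreme Learning Machine Exploit the Intrinsic Dimension? Optimal Rates Without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—An extreme learning machine (ELM) draws its hidden neurons at random and trains only the output weights. Liu, Lin, Fang, and Xu obtained, for suitable activation functions, the generalization bound $m^{-2r/(2r+d)}\log m$, where $m$ is the sample size, $d$ the input dimension, and $r\le1$ the smoothness. We improve the exponent, remove the logarithm, and allow every $r>0$. Let the inputs have an arbitrary distribution on a set whose $\delta$-packing numbers are $O(\delta^{-k})$, and let the neurons be drawn independently from an explicit distribution that uses no information on the position or shape of this set. We prove the following: 1) with the cosine activation, or with the sine-integral sigmoid, ELM attains the rate $m^{-2r/(2r+k)}$ using $O(m^{k/(2r+k)})$ neurons; 2) both orders are optimal; and 3) with Tikhonov regularization, the logistic and other standard sigmoids attain the same rate using $O(m^{(k+1)/(2r+k)})$ neurons. For sets with a given doubling exponent, the bounds depend on $d$ only polynomially. For $r\le1$, they do not depend on $d$ at all.**

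***Index Terms*—Extreme learning machine (ELM), generalization capability, intrinsic dimension, random features.**

## I. Introduction

A learning system is judged by the accuracy it extracts from a sample and by the cost of extracting it. The extreme learning machine (ELM) [1], like the random feature method [2], keeps the cost low by fixing its hidden layer at random, so that training is a linear least squares problem. How much accuracy is lost in this way is the basic question of its theory.

Liu, Lin, Fang, and Xu [3, Ths. 1–3] answered that almost none need be lost. For regression functions of smoothness $0<r\le1$ in $d$ variables, they obtained the expected error $O(m^{-2r/(2r+d)}\log m)$ with about $m^{d/(2r+d)}$ neurons. Their theorems cover polynomial and Nadaraya–Watson activations, and sigmoids when $d=1$. Later work has reached higher smoothness. Fu and Wang [4] proved the Sobolev approximation rate $(n/\log n)^{-r/d}$ for $n$ random sigmoid neurons, and related estimates appear in [5] and [6].

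These exponents involve the dimension of the whole input domain. Data often occupy a set of much smaller dimension $k$, and several learning systems are known to profit from this. Gaussian support vector machines attain $m^{-2r/(2r+k)}\log^{d+1}m$ [7], and fully trained deep networks attain $(m/\log m)^{-2r/(2r+k)}$ [8]. For trained networks on the cube, with $d$ in the exponent, the logarithm was removed in [9].

Such systems fit their neurons to the data, which ELM cannot do. The random networks of [10] are built in charts of a manifold. Leverage score sampling [11], [12] depends on the input distribution and oversamples by a logarithmic factor. The modified Fourier features of [13] and [14] concern particular kernels and also lose logarithmic factors. This leaves three questions.

(Q1) Can a hidden layer chosen without seeing the data attain the exact rate $m^{-2r/(2r+k)}$?

(Q2) How many neurons are required, and how does their number depend on $d$?

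(Q3) Is this rate available for the sigmoids used in practice?

The novelty of our answers lies in an approximation theorem for independent, data-independent neurons (Theorem 1). Its proof combines the sampling argument of Maurey and Barron [15], Shepard's interpolation formula [16] applied to Taylor polynomials, multilevel residual correction [17], and an allocation of samples to levels as in multilevel Monte Carlo [18]. The main point is that the sampling error of one level is itself a smooth function, which the finer levels can correct. On the statistical side, the logarithm is removed by the leave-one-out method of [19] and [20].

Section II describes the algorithm. Section III treats (Q1) and (Q2), Section IV treats (Q3), and Section V concludes.

## II. Multiscale ELM: Model and Algorithm

Let $X$ be the closed Euclidean unit ball of $\mathbf R^d$. Any bounded input space can be scaled into $X$. The samples $(x_u,y_u)_{u=1}^m$ are drawn independently from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\pi_M$ for truncation to $[-M,M]$.

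Fix $r=\ell+\theta$, where $\ell\ge0$ is an integer and $0<\theta\le1$. We consider two kinds of activation function $\sigma$. Each comes with an index $\kappa$ and a family of bias densities $\varphi_t$.

*Cosine case:* $\sigma=\cos$, $\kappa=0$, and $\varphi_t=1/(2\pi)$ on $[0,2\pi]$.

*Sigmoid case:* $\sigma\in C^{\ell+1}(\mathbf R)$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and
$$\sup_{v\in\mathbf R}(1+v^2)|\sigma^{(i)}(v)|<\infty,\qquad 1\le i\le \ell+1. \tag{1}$$
Here $\kappa=1$ and $\varphi_t(b)=t/(\pi(t^2+b^2))$ on $\mathbf R$. This case includes the logistic function and, after normalization, tanh, arctan, and erf.

Integrals in $b$ are always taken over the support of $\varphi_t$.

### A. Multiscale ELM Algorithm

The parameters are the number of neurons $n$ and an integer resolution $J\ge0$.

*Step 1:* Generate $n$ independent neurons as follows. Draw independently a level $j\in\{0,\dots,J\}$ with probability proportional to $(J-j+1)^{-2}$, an integer $q\ge1$ with probability $2^{-q}$, and a standard Gaussian vector $Z\in\mathbf R^d$. Put $t=2^j\sqrt q$ and $w=tZ$, and draw $b$ from $\varphi_t$.

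*Step 2:* Let $\phi_0=1$ and $\phi_i(x)=\sigma(w_i\cdot x+b_i)$. Form the matrix $H=(\phi_i(x_u))_{u,i}$.

*Step 3:* Compute $\alpha^*=H^\dagger\mathbf y$ and set $f_{\rm ELM}=\sum_{i=0}^n\alpha_i^*\phi_i$.

We denote the distribution of one neuron by $\mu$ and the span of $\phi_0,\dots,\phi_n$ by $\mathcal M_n$. We also put
$$\gamma_i=t_i^{2r}\varphi_{t_i}(b_i),\qquad 1\le i\le n.$$

## III. Does ELM Attain the Intrinsic Rate?

Let $\mathcal F^{(r,C_0)}$ consist of the functions $f\in C^\ell(X)$ whose iterated derivatives along unit vectors, of orders $0,\dots,\ell$, are bounded by $C_0$, and for which
$$|\partial_{v_1}\cdots\partial_{v_\ell}f(x)-\partial_{v_1}\cdots\partial_{v_\ell}f(x')|\le C_0|x-x'|^\theta$$
for all unit vectors $v_1,\dots,v_\ell$. For $r\le1$ and bounded outputs, this is the assumption of [3], up to a change of $C_0$.

A set is $\delta$-separated if its points are at mutual distance at least $\delta$. Let $K\subseteq X$ be nonempty and compact, and let $k>0$, $A\ge1$, and $D>0$. We assume that, for $0<\delta\le1$, every $\delta$-separated subset of $K$ has

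(A1) at most $A\delta^{-k}$ points;

(A2) at most $(1+2R/\delta)^D$ points in any ball of radius $R$.

By comparison of volumes, the doubling condition (A2) always holds with $D=d$. It serves only to track constants. The choice $K=X$, $k=D=d$, $A=3^d$ is always allowed. Put
$$V=Ad^{\ell}.$$
Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $r$, $k$, $D$, and $\sigma$.

We begin with a baseline, proved by the standard hypercube method.

**Proposition 1:** Suppose that for some $a>0$ and every $0<\delta\le1$, the set $K$ contains a $\delta$-separated set of at least $a\delta^{-k}$ points. Consider the supremum of the expected squared error over all $\rho$ with $\rho_X(K)=1$ and $f_\rho\in\mathcal F^{(r,C_0)}$.

1) For every estimator, it is at least $c_1m^{-2r/(2r+k)}$.

2) It is at least $c_1n^{-2r/k}$ for every estimator $\pi_Mg$ with $g$ in a random linear space that is chosen independently of $\rho$ and of the data, and whose restriction to $K$ has dimension at most $n$.

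Here $c_1>0$ depends only on $r,k,a,C_0$, and $M$.

*Proof:* Given $N\ge1$, put $\delta=\min\{1,(a/N)^{1/k}\}$, and let $\rho_X$ be uniform on $\delta$-separated points $a_1,\dots,a_N\in K$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$. For $\omega\in\{\pm1\}^N$, define
$$f_\omega(x)=\eta\sum_u\omega_u\chi(|x-a_u|^2/\delta^2),\qquad \eta=c_2N^{-r/k}.$$
For small $c_2$, we have $f_\omega\in\mathcal F^{(r,C_0)}$ and $\eta\le M/2$. Let $y=\pm M$ have conditional mean $f_\omega(x)$, and draw $\omega$ uniformly. The squared error of an estimator is at least $\eta^2$ times the fraction of the points $a_u$ at which its sign is wrong.

For 1), take $N=\lceil m^{k/(2r+k)}\rceil$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(m\eta^2/(NM^2))$, which is at most $1/2$ for small $c_2$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$.

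For 2), take $N=48n$ and condition on the space. By Sauer's lemma, the sets $\{g>0\}$ produce at most $(48e)^n$ sign patterns. By Hoeffding's inequality, $\omega$ is within Hamming distance $N/4$ of one of them with probability at most $(48e)^ne^{-N/8}<1/2$. ∎

### A. Main Results

**Theorem 1:** Assume (A1) and (A2), and let $n\ge V2^{J(k+\kappa)}$. For every $f\in\mathcal F^{(r,C_0)}$, there is $f_n=\sum_{i=0}^n\alpha_i\phi_i$, with coefficients depending measurably on the neurons, such that
$$\sup_{x\in K}E_{\mu^n}|f(x)-f_n(x)|^2\le CC_0^2\,2^{-2rJ} \tag{2}$$
and
$$E_{\mu^n}\sum_{i=1}^n\gamma_i\alpha_i^2\le CC_0^2\,\frac{V2^{Jk}}{n}. \tag{3}$$

The proof is given in Section III-B. To pass to generalization bounds, we use a result of Mourtada, Vaškevičius, and Zhivotovskiy [20, Th. 1].

**Lemma 1:** For fixed $\phi_0,\dots,\phi_n$ and any $\rho$ with $|y|\le M$,
$$E_{\rho^m}\|\pi_Mf_{\rm ELM}-f_\rho\|_\rho^2\le\inf_{f\in\mathcal M_n}\|f-f_\rho\|_\rho^2+\frac{8M^2(n+1)}{m+1}.$$

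**Theorem 2:** Assume (A1), (A2), $\rho_X(K)=1$, $f_\rho\in\mathcal F^{(r,C_0)}$, and $m\ge V$. In the cosine case, take
$$J=\left\lfloor\frac{\log_2(m/V)}{2r+k}\right\rfloor,\qquad n=\lceil V2^{Jk}\rceil. \tag{4}$$
Then
$$E_{\rho^m}E_{\mu^n}\|\pi_Mf_{\rm ELM}-f_\rho\|_\rho^2\le C(C_0^2+M^2)\left(\frac{Ad^\ell}{m}\right)^{\frac{2r}{2r+k}}. \tag{5}$$
In the sigmoid case, the same holds with $k+1$ in place of $k$ in (4) and (5).

*Proof:* By Lemma 1 and (2), the error is at most $CC_0^22^{-2rJ}+8M^2(n+1)/m$. Substitute the values of $J$ and $n$. ∎

For one bounded sigmoid, which does not satisfy (1), the passage from $k$ to $k+1$ can be avoided without regularization.

**Corollary 1:** Let $\sigma(v)=\pi^{-1}\int_{-\infty}^v(\sin u)/u\,du$. Under the assumptions of Theorem 2, choose $J$ and $n$ by (4), draw $(w_i,b_i)$ as in the cosine case, and replace $b_i$ by $b_i-2\pi R_i$, where $R_i=\lceil\sqrt n\,2^{Jr}(|w_i|+7)\rceil$. Then (5) holds.

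*Proof:* Integration by parts gives $\sigma(-T)=\cos T/(\pi T)+O(T^{-2})$ for $T\ge1$. Hence, for $x\in X$,
$$\bigl|2\pi^2R_i\,\sigma(w_i\cdot x+b_i-2\pi R_i)-\cos(w_i\cdot x+b_i)\bigr|\le Cn^{-1/2}2^{-Jr}.$$
In the cosine case $\gamma_i\ge1/(2\pi)$, so (3) gives $E\sum_{i\ge1}\alpha_i^2\le CC_0^2$. By the Cauchy–Schwarz inequality, replacing the cosines in $f_n$ by these sigmoids preserves (2). Apply Lemma 1. ∎

### B. Proof of Theorem 1

For a random function $g$, write
$$\|\nabla^ig(x)\|=\sup_{|v_1|=\dots=|v_i|=1}\bigl(E|\partial_{v_1}\cdots\partial_{v_i}g(x)|^2\bigr)^{1/2}.$$
The supremum is outside the expectation. Taylor's formula, and Leibniz's rule with a deterministic factor, give the usual estimates for these quantities, with constants independent of $d$. We denote by $T_ag$ the Taylor polynomial of $g$ of degree $\ell$ at $a$.

For $j\ge-1$, put $\varepsilon_j=2^{-j}$ and fix a maximal $\varepsilon_j$-separated set $\mathcal A_j\subseteq K$. Let $K_j$ be the closed $\varepsilon_j$-neighborhood of $K$. For $j\ge0$, $\eta>0$, $x\in\mathbf R^d$, and $\mathcal A=\mathcal A_j$ or $\mathcal A_{j-1}$, condition (A2) gives
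$$\sum_{a\in\mathcal A}e^{-\eta|x-a|^2/\varepsilon_j^2}\le\sum_{u\ge0}(2u+3)^De^{-\eta u^2}<\infty. \tag{6}$$

We need an auxiliary probability measure $\nu$ on $(0,1]$. In the cosine case, it is the point mass at $1$. In the sigmoid case, let $\widehat{\sigma'}(\xi)=\int\sigma'(v)e^{-\mathrm i\xi v}dv$. Since $\widehat{\sigma'}(0)=1$, there is $\xi_0\in(0,1]$ such that $|\widehat{\sigma'}|\ge1/2$ on $[\xi_0/2,\xi_0]$, and we let $\nu$ be uniform on this interval. Below, $\xi$ always lies in the support of $\nu$. Define
$$G_{j,a}^\xi(x)=\exp\Bigl(-\frac{2\xi^2|x-a|^2}{5\varepsilon_j^2}\Bigr),\qquad Q_jg=\int\frac{\sum_{a\in\mathcal A_j}G_{j,a}^\xi\,T_ag}{\sum_{a\in\mathcal A_j}G_{j,a}^\xi}\,d\nu(\xi).$$

*1) Representation at One Level:* Fix $0\le j\le J$ and write $\varepsilon=\varepsilon_j$. Let $P_{aa'}$, for $a\in\mathcal A_j$ and $a'\in\mathcal A_{j-1}$, be random real polynomials of degree at most $\ell$. Suppose that, for some number $R$,
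$$\varepsilon^i\|\nabla^iP_{aa'}(a)\|\le R(1+|a-a'|/\varepsilon)^r,\qquad 0\le i\le\ell. \tag{7}$$
Expanding at $a$, we obtain, for all $x$ and $i$,
$$\varepsilon^i\|\nabla^iP_{aa'}(x)\|\le CR(1+|a-a'|/\varepsilon)^r(1+|x-a|/\varepsilon)^\ell. \tag{8}$$
Put
$$U^\xi=\sum_{a,a'}G^\xi_{j,a}G^\xi_{j-1,a'}P_{aa'},\qquad W^\xi=\sum_{a,a'}G^\xi_{j,a}G^\xi_{j-1,a'},\qquad g=\int\frac{U^\xi}{W^\xi}\,d\nu(\xi). \tag{9}$$
Our goal is to approximate $g$ by a block of neurons. The Gaussian vector $Z$ below is independent of the $P_{aa'}$. We use the identity
$$E\bigl[\mathrm{He}_\beta(Z)e^{\mathrm iZ\cdot\zeta}\bigr]=(\mathrm i\zeta)^\beta e^{-|\zeta|^2/2} \tag{10}$$
for the Hermite polynomials $\mathrm{He}_\beta$, which are orthogonal with squared norms $\beta!$.

**Lemma 2:** Let $B_1,B_2$ be deterministic complex polynomials on $\mathbf R^d$ of degree at most $\ell$. For every unit vector $v$, every integer $0\le\tau\le\ell+2$, and every $\zeta\in\mathbf R^d$,
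$$\bigl|E\bigl[B_1(Z)\overline{B_2(Z)}(Z\cdot v)^{2\tau}e^{\mathrm iZ\cdot\zeta}\bigr]\bigr|\le Ce^{-|\zeta|^2/4}\bigl(E|B_1(Z)|^2\,E|B_2(Z)|^2\bigr)^{1/2}.$$

*Proof:* Let $\Psi$ be a polynomial of degree at most $4\ell+4$, and let $v'$ be a unit vector. Then $E[\Psi(Z)\mid Z\cdot v'=u]$ is a polynomial in $u$ of degree at most $4\ell+4$, whose Gaussian $L^1$ norm is at most $E|\Psi(Z)|$. By equivalence of norms on these univariate polynomials, its Hermite coefficients are bounded by $CE|\Psi(Z)|$.

Taking $v'$ parallel to $\zeta$ and using (10), we get
$$|E[\Psi(Z)e^{\mathrm iZ\cdot\zeta}]|\le Ce^{-|\zeta|^2/4}E|\Psi(Z)|.$$
Taking $v'=v$ and $\Psi=|B_1|^2$, we get $E[|B_1(Z)|^2(Z\cdot v)^{2\tau}]\le CE|B_1(Z)|^2$, and likewise for $B_2$. Now apply the first estimate to $\Psi(Z)=B_1(Z)\overline{B_2(Z)}(Z\cdot v)^{2\tau}$ and use the Cauchy–Schwarz inequality. ∎

**Lemma 3:** Let $q\ge1$ and $t=\sqrt q/\varepsilon$. There are random functions $c_{q,\xi}$, determined by the $P_{aa'}$, such that
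$$U^\xi(x)W^\xi(x)^{q-1}=E_Z\bigl[c_{q,\xi}(Z)e^{\mathrm i\xi tZ\cdot x}\bigr].$$
Moreover, for every unit vector $v$ and every integer $0\le\tau\le\ell+2$,
$$E\bigl[|c_{q,\xi}(Z)|^2(Z\cdot v)^{2\tau}\bigr]\le C^qV\varepsilon^{-k}R^2. \tag{11}$$

*Proof:* Expand $U^\xi(W^\xi)^{q-1}$ as a sum over tuples $\mathbf a=(a_1,\dots,a_{2q})$, with odd entries in $\mathcal A_j$ and even entries in $\mathcal A_{j-1}$. Put $\omega_u=2/5$ for odd $u$ and $\omega_u=1/10$ for even $u$, so that $\sum_u\omega_u=q/2$. Let
$$z_{\mathbf a}=\frac2q\sum_u\omega_ua_u,\qquad \Delta_{\mathbf a}=\varepsilon^{-2}\sum_u\omega_u|a_u-z_{\mathbf a}|^2.$$
With $\zeta=\xi t(x-z_{\mathbf a})$, the term indexed by $\mathbf a$ equals
$$e^{-\xi^2\Delta_{\mathbf a}}P_{a_1a_2}(x)e^{-|\zeta|^2/2}.$$

Write $P_{a_1a_2}(x)=\sum_{|\beta|\le\ell}p_\beta\zeta^\beta$. We have $(\xi t)^{-1}\le C\varepsilon$ and $|a_u-z_{\mathbf a}|^2\le10\varepsilon^2\Delta_{\mathbf a}$. Thus (8) gives $Ep_\beta^2\le CR^2(1+\Delta_{\mathbf a})^{2r}$. There are $\binom{d+\ell}{\ell}\le(\ell+1)d^\ell$ multi-indices. Consequently, the polynomial
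$$B_{\mathbf a}=e^{-\xi^2\Delta_{\mathbf a}}\sum_\beta p_\beta(-\mathrm i)^{|\beta|}\mathrm{He}_\beta$$
satisfies $E|B_{\mathbf a}(Z)|^2\le Cd^\ell R^2e^{-\xi^2\Delta_{\mathbf a}}$. By (10), the required representation holds with
$$c_{q,\xi}(Z)=\sum_{\mathbf a}B_{\mathbf a}(Z)e^{-\mathrm i\xi tZ\cdot z_{\mathbf a}}.$$

Apply Lemma 2 conditionally on the $P_{aa'}$, and then the Cauchy–Schwarz inequality. The left side of (11) is at most
$$Cd^\ell R^2\sum_{\mathbf a,\mathbf a'}\exp\Bigl(-\xi^2\Bigl[\frac{\Delta_{\mathbf a}+\Delta_{\mathbf a'}}2+\frac{|z_{\mathbf a}-z_{\mathbf a'}|^2}{4\varepsilon^2}\Bigr]\Bigr).$$
Concatenate the two tuples into $(a_1,\dots,a_{4q})$. By the triangle inequality,
$$\sum_{u<4q}|a_{u+1}-a_u|^2\le50\varepsilon^2(\Delta_{\mathbf a}+\Delta_{\mathbf a'})+3|z_{\mathbf a}-z_{\mathbf a'}|^2.$$
Each exponential is therefore at most $\prod_{u<4q}\exp(-\xi^2|a_{u+1}-a_u|^2/(100\varepsilon^2))$. Sum successively over $a_{4q},\dots,a_2$ using (6), and then over $a_1$ using (A1). The result is at most $C^qA\varepsilon^{-k}$. ∎

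*2) Sampling at One Level:* Put $s=J-j+1$. A neuron has label $(j,q)$ with probability $\varpi_q\ge2^{-q}/(2s^2)$.

**Lemma 4:** Take $n'\ge1$ independent neurons with law $\mu$, independent of the $P_{aa'}$. For every integer $p\ge1$, there is a linear combination $N$ of these neurons and the constant function such that, for $x\in K_j$ and $0\le i\le\ell+1$,
$$\varepsilon^i\|\nabla^i(N-g)(x)\|\le R\Bigl(Ce^{-cp}+C^ps\sqrt{V\varepsilon^{-k-\kappa}/n'}\Bigr). \tag{12}$$
The coefficients of the neurons in $N$ satisfy
$$E\sum_u\gamma_u\alpha_u^2\le C^ps^2V\varepsilon^{-k-2r}R^2/n'. \tag{13}$$

*Proof:* We first remove the denominator in (9). By (6) and (8), for all $x$ and $i\le\ell+1$,
$$\varepsilon^i\|\nabla^iU^\xi(x)\|\le CR,\qquad \varepsilon^i\|\nabla^iW^\xi(x)\|\le C.$$
In particular, $W^\xi\le B$ for a constant $B\ge1$. A point of $K_j$ is within $2\varepsilon$ of $\mathcal A_j$ and within $3\varepsilon$ of $\mathcal A_{j-1}$. Hence $W^\xi\ge e^{-5/2}$ on $K_j$. Define
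$$h_q=\int U^\xi(W^\xi)^{q-1}d\nu,\qquad \eta_q=(-1)^{q-1}\binom pqB^{-q},\qquad h=\sum_{q=1}^p\eta_qh_q.$$
Then $|\eta_q|\le2^p$, and
$$g-h=\int U^\xi\,\frac{(1-W^\xi/B)^p}{W^\xi}\,d\nu.$$
On $[e^{-5/2},B]$, the function $(1-v/B)^p/v$ and its first $\ell+1$ derivatives are bounded by $Ce^{-cp}$. The chain rule and Leibniz's rule give
$$\varepsilon^i\|\nabla^i(g-h)(x)\|\le CRe^{-cp},\qquad x\in K_j,\quad i\le\ell+1. \tag{14}$$

Next we write $h_q$ as an integral of neurons, by the classical Fourier deconvolution of the activation. The centering used here also appears in [4]. With $t=\sqrt q/\varepsilon$, let
$$\psi(x)=\sigma(tZ\cdot x+b)-\sigma(b).$$
In the cosine case, put $\Gamma_q(Z,b)=\pi^{-1}\mathrm{Re}(c_{q,1}(Z)e^{-\mathrm ib})$. In the sigmoid case, put
$$\Gamma_q(Z,b)=\mathrm{Re}\int c_{q,\xi}(Z)\frac{\mathrm i\xi}{\widehat{\sigma'}(\xi)}e^{-\mathrm i\xi b}\,d\nu(\xi).$$
The integral $\int(\sigma(u+b)-\sigma(b))e^{-\mathrm i\xi b}db$ converges absolutely. It equals $\pi(e^{\mathrm iu}-1)$ in the first case and $\widehat{\sigma'}(\xi)(e^{\mathrm i\xi u}-1)/(\mathrm i\xi)$ in the second. Lemma 3 and Plancherel's theorem therefore give, in both cases,
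$$E_Z\int\Gamma_q\,\psi(x)\,db=h_q(x)-h_q(0),\qquad \int\Gamma_q^2\,db\le C\int|c_{q,\xi}(Z)|^2d\nu. \tag{15}$$
The first identity may be differentiated $\ell+1$ times under the integrals on $|x|<3$. Indeed, for fixed $P_{aa'}$, both $\sup_b|\Gamma_q|$ and $\int\sup_{|x|\le3}|\partial_{v_1}\cdots\partial_{v_i}\psi(x)|\,db$ grow at most polynomially in $|Z|$.

We claim that, for $i\le\ell+1$ and unit vectors $v_1,\dots,v_i$,
$$\frac{|\partial_{v_1}\cdots\partial_{v_i}\psi(x)|^2}{\varphi_t(b)}\le Ct^{2i+\kappa}\bigl(1+(Z\cdot x)^2\bigr)\prod_{u=1}^i(Z\cdot v_u)^2. \tag{16}$$
This is immediate for the cosine. For a sigmoid, $1/\varphi_t(b)=\pi t(1+b^2/t^2)$. If $i\ge1$, use (1), $t\ge1$, and
$$1+b^2/t^2\le2\bigl(1+(tZ\cdot x+b)^2\bigr)\bigl(1+(Z\cdot x)^2\bigr).$$
If $i=0$ and $|b|\le2t|Z\cdot x|$, use the boundedness of $\sigma$. If $i=0$ and $|b|>2t|Z\cdot x|$, then (1) gives $|\psi(x)|\le C/(1+|b|)$. This proves (16).

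Finally, give each neuron with label $(j,q)$, $q\le p$, the coefficient
$$\alpha=\frac{\eta_q\Gamma_q(Z,b)}{n'\varpi_q\varphi_t(b)},$$
and give all other neurons the coefficient zero. Set $N=h(0)+\sum_u\alpha_u\psi_u$, where $\psi_u$ is the function $\psi$ of the $u$th neuron. Conditionally on the $P_{aa'}$, the summands are independent and identically distributed, and $N$ has mean $h$ by (15). For $\partial=\partial_{v_1}\cdots\partial_{v_i}$ and $x\in K_j$, it follows that
$$E|\partial(N-h)(x)|^2\le\frac1{n'}\sum_{q=1}^p\frac{\eta_q^2}{\varpi_q}E\int\Gamma_q^2\,\frac{|\partial\psi(x)|^2}{\varphi_t(b)}\,db\le\frac{C^ps^2V\varepsilon^{-k-\kappa-2i}R^2}{n'}.$$
In the last step we used (16), (15), and (11). Since $|x|\le2$, the arithmetic–geometric mean inequality reduces the product in (16) to the powers allowed in (11). Together with (14), this proves (12). Similarly,
$$E\sum_u\gamma_u\alpha_u^2=\frac1{n'}\sum_{q=1}^p\frac{\eta_q^2(\sqrt q/\varepsilon)^{2r}}{\varpi_q}E\int\Gamma_q^2\,db,$$
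which gives (13). ∎

*3) Correction Across Levels:* If $n<2(J+1)^2$, then $n\ge2^{Jk}$ forces $J\le C$, and $f_n=0$ satisfies (2) and (3). Otherwise, reserve disjoint blocks of neurons of sizes
$$n_j=\lfloor n/(2s_j^2)\rfloor\ge n/(4s_j^2),\qquad s_j=J-j+1,\quad 0\le j\le J.$$
At level $j$, we use Lemma 4 with block $j$ and $p=\lceil\sqrt{s_j}\rceil$. Because $n\ge V2^{J(k+\kappa)}$, the factor multiplying $R$ in (12) is at most
$$\delta_j:=Ce^{-c\sqrt{s_j}}+C^{\sqrt{s_j}}s_j^2\,2^{-ks_j/2},\qquad\text{and}\qquad\sum_{j=0}^J\delta_j\le C. \tag{17}$$

For a random function $F$, define the Whitney-type seminorm $[F]$ as the least constant such that
$$\|\nabla^i(F-T_aF)(x)\|\le[F]\,|x-a|^{r-i},\qquad x,a\in K,\quad 0\le i\le\ell.$$
Taylor's formula gives $[f]\le C_0$. We also have
$$\|\nabla^iF\|\le L\varepsilon_j^{r-i}\ \text{ on }K_j\text{ for all }i\le\ell+1\quad\Longrightarrow\quad[F]\le(\ell+2)L. \tag{18}$$
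To see this when $|x-a|\le\varepsilon_j$, apply Taylor's formula on the segment from $a$ to $x$, which lies in $K_j$, and use $r\le\ell+1$. When $|x-a|>\varepsilon_j$, bound $\nabla^iF(x)$ and each term of $\nabla^iT_aF(x)$ separately, and use $r>\ell$.

Set $F_{-1}=0$ and $F_0=f$. For $j=0,\dots,J$, define recursively
$$g_j=Q_jF_j-Q_{j-1}F_{j-1},\qquad e_j=N_j-g_j,\qquad F_{j+1}=F_j-e_j,$$
where $N_j$ is the network that Lemma 4 supplies for $g_j$. Note that $g_j$ has the form (9) with
$$P_{aa'}=T_aF_j-T_{a'}F_{j-1},$$
and that these polynomials depend only on the blocks preceding block $j$.

We show by induction that (7) holds at level $j$ with $R=L_j\varepsilon_j^r$, where
$$L_j=C_0+C_*\sum_{u<j}\delta_uL_u,\qquad C_*=\ell+2+2^r.$$
For $j=0$, this follows from the bounds on the derivatives of $f$. Suppose it holds at all levels $u<j$. Then (12) gives
$$\|\nabla^ie_u(x)\|\le\delta_uL_u\varepsilon_u^{r-i},\qquad x\in K_u,\quad i\le\ell+1. \tag{19}$$
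By (18), both $[F_{j-1}]$ and $[F_j]$ are at most $C_0+(\ell+2)\sum_{u<j}\delta_uL_u$. For $i\le\ell$, we have
$$\nabla^iP_{aa'}(a)=\nabla^i(F_{j-1}-T_{a'}F_{j-1})(a)-\nabla^ie_{j-1}(a).$$
Therefore
$$\varepsilon_j^i\|\nabla^iP_{aa'}(a)\|\le\bigl([F_{j-1}]+2^r\delta_{j-1}L_{j-1}\bigr)\varepsilon_j^r(1+|a-a'|/\varepsilon_j)^r,$$
which completes the induction. Since $L_{j+1}=(1+C_*\delta_j)L_j$, estimate (17) yields $L_j\le CC_0$ for all $j$. In particular, $[F_J]\le CC_0$.

Take $f_n=\sum_{j=0}^JN_j$. We have $\sum_jg_j=Q_JF_J$ and $\sum_{j<J}e_j=f-F_J$. Hence
$$f-f_n=(F_J-Q_JF_J)-e_J.$$
For $x\in K$, the denominator in $Q_J$ is at least $e^{-2/5}$. By (6),
$$\|(F_J-Q_JF_J)(x)\|\le C[F_J]\sup_\xi\sum_{a\in\mathcal A_J}G_{J,a}^\xi(x)|x-a|^r\le CC_0\varepsilon_J^r.$$
Together with (19) for $u=J$, this proves (2). Summing (13) over the levels gives
$$E\sum_{i=1}^n\gamma_i\alpha_i^2\le CC_0^2\frac{V2^{Jk}}n\sum_{s\ge1}C^{\sqrt s}s^42^{-ks},$$
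which proves (3). ∎

### C. Remarks

1) For $K=X$, Theorem 2 and Corollary 1 give the rate $m^{-2r/(2r+d)}$ for all $r$, $d$, and $\rho_X$, with the same order of neurons as in [3]. For $k<d$, both the error and the number of neurons improve by a power of $m$. By Proposition 1, neither order can be reduced on any set for which the exponent in (A1) is exact in the sense stated there.

2) The gain cannot be obtained by reanalyzing the polynomial estimator of [3, Th. 1]. On a line segment, its hypothesis space has dimension at most $m^{1/(2r+d)}+1$. By Proposition 1, its worst-case error there is still at least of order $m^{-2r/(2r+d)}$, whereas (5) gives $m^{-2r/(2r+1)}$.

3) In the range $r\le1$ of [3], we have $\ell=0$. For given $A$, $k$, and $D$, neither (4) nor (5) then involves $d$.

4) Conditions (A1) and (A2) were used only for $\delta\ge2^{-J}$. At these scales, the $2^{-J-2}$-neighborhood of $K$ satisfies them with $2^kA$ and $2D$ in place of $A$ and $D$. The results thus tolerate input perturbations of this size within $X$.

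5) In the cosine case, $r$, $k$, and $A$ need not be known. Train on half of the sample for all $0\le J\le m$ and $1\le n\le m$, and select among the truncated estimators on the other half. By [21, Th. 7.1], the expected error is at most twice that of the best candidate plus $O(M^2\log m/m)$. Hence (5) is preserved.

## IV. Can Regularization Give the Intrinsic Rate for Standard Sigmoids?

For sigmoids satisfying (1), Theorem 1 uses about $2^J$ times more neurons than for the cosine. We now show that regularization removes the statistical cost of these neurons. Let $f^{(\lambda)}_{\rm ELM}=\sum_{i=0}^n\alpha_i\phi_i$, where $\alpha$ minimizes
$$\frac1m\|H\alpha-\mathbf y\|_2^2+\lambda\sum_{i=1}^n\gamma_i\alpha_i^2. \tag{20}$$
This is the Tikhonov scheme of [3, Sec. IV-B], applied to the rescaled neurons $\gamma_i^{-1/2}\phi_i$ with a free constant term. For $\lambda>0$, the minimizer is unique. The next lemma adapts the argument of [19] and [20].

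**Lemma 5:** Fix the neurons, and let $\mathcal P\subset L^2_{\rho_X}$ be a finite-dimensional space containing the constants. For every $f=\sum_{i=0}^n\alpha_i\phi_i$ and all $\widetilde\phi_1,\dots,\widetilde\phi_n\in\mathcal P$,
$$E_{\rho^m}\|\pi_Mf^{(\lambda)}_{\rm ELM}-f_\rho\|_\rho^2\le\|f-f_\rho\|_\rho^2+\lambda\sum_{i=1}^n\gamma_i\alpha_i^2+\frac{8M^2}m\Bigl(\dim\mathcal P+\sum_{i=1}^n\frac{\|\phi_i-\widetilde\phi_i\|_\rho^2}{\lambda\gamma_i}\Bigr).$$

*Proof:* Take $m+1$ samples, and let $H$ now have $m+1$ rows. Put
$$\Omega=m\lambda\,\mathrm{diag}(0,\gamma_1,\dots,\gamma_n),\qquad S=H(H^TH+\Omega)^{-1}H^T.$$
Then $0\preceq S\preceq I$. Let $\widehat{\mathbf y}=S\mathbf y$, and let $\widetilde y_u$ be the prediction at $x_u$ of the estimator (20) trained on the other $m$ samples.

If $y_u$ is replaced by $\widetilde y_u$, that estimator also minimizes $\|H\alpha-\mathbf y\|_2^2+\alpha^T\Omega\alpha$. Thus $y_u-\widehat y_u=(1-S_{uu})(y_u-\widetilde y_u)$. Since $|y_u-\pi_M\widetilde y_u|\le\min\{2M,|y_u-\widetilde y_u|\}$ and $1\le(1-S_{uu})^2+2S_{uu}$, we obtain
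$$(y_u-\pi_M\widetilde y_u)^2\le(y_u-\widehat y_u)^2+8M^2S_{uu}.$$
Summing over $u$ and using the minimizing property of $\widehat{\mathbf y}$ gives
$$\sum_u(y_u-\pi_M\widetilde y_u)^2\le\sum_u(y_u-f(x_u))^2+\alpha^T\Omega\alpha+8M^2\operatorname{tr}S. \tag{21}$$

Let $H_i$ be the column of $H$ belonging to $\phi_i$. For a vector $v$ orthogonal to $H_0$,
$$v^TSv=\max_{z}\bigl\{2v^THz-\|Hz\|_2^2-z^T\Omega z\bigr\}\le\sum_{i=1}^n\frac{(v^TH_i)^2}{m\lambda\gamma_i}.$$
Apply this to an orthonormal basis of the orthogonal complement of $\{(g(x_u))_u:g\in\mathcal P\}$. We get
$$\operatorname{tr}S\le\dim\mathcal P+\sum_{i=1}^n\frac{\sum_u(\phi_i-\widetilde\phi_i)(x_u)^2}{m\lambda\gamma_i}.$$
Insert this bound in (21), take expectations, divide by $m+1$, and subtract $E(y-f_\rho(x))^2$ from both sides. ∎

**Theorem 3:** Assume (A1), (A2), $\rho_X(K)=1$, $f_\rho\in\mathcal F^{(r,C_0)}$, and $m\ge V$. In either the cosine or the sigmoid case, take
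$$J=\left\lfloor\frac{\log_2(m/V)}{2r+k}\right\rfloor,\qquad n\ge V2^{J(k+\kappa)},\qquad\lambda=\frac nm.$$
Then
$$E_{\rho^m}E_{\mu^n}\|\pi_Mf^{(\lambda)}_{\rm ELM}-f_\rho\|_\rho^2\le C(C_0^2+M^2)\left(\frac{Ad^\ell}m\right)^{\frac{2r}{2r+k}}.$$

*Proof:* Partition $K$ measurably by assigning each point to a nearest point of $\mathcal A_J$. Let $\mathcal P$ be the space of piecewise polynomials of degree at most $\ell$ on this partition. Then $\dim\mathcal P\le(\ell+1)V2^{Jk}$. On the cell of $a$, put $\widetilde\phi_i=T_a\phi_i$.

Consider one neuron $\phi$ and a point $x$ in the cell of $a$. With $\Delta=w\cdot(x-a)$,
$$|\phi(x)-\widetilde\phi(x)|^2\le|\Delta|^{2\ell+2}\int_0^1|\sigma^{(\ell+1)}(w\cdot a+b+\tau\Delta)|^2d\tau.$$
Divide by $\gamma=t^{2r}\varphi_t(b)$ and average over $b$. The density cancels, and $\int|\sigma^{(\ell+1)}(v+b)|^2db\le C$ uniformly in $v$. Given $(j,q)$, the variable $\Delta$ is centered Gaussian with variance at most $(t\varepsilon_J)^2\le q$. Hence
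$$E_\mu\frac{|\phi(x)-\widetilde\phi(x)|^2}{\gamma}\le C\varepsilon_J^{2r}E_\mu(t\varepsilon_J)^{2-2\theta}\le C\varepsilon_J^{2r}E_\mu q\le C\varepsilon_J^{2r}.$$

Now apply Lemma 5 to the network $f_n$ that Theorem 1 provides for $f_\rho$, and average over the neurons. By (2), (3), and $\lambda=n/m$, the error is at most
$$C(C_0^2+M^2)\Bigl(2^{-2rJ}+\frac{V2^{Jk}}m\Bigr).$$
The choice of $J$ completes the proof. ∎

Theorem 3 places no upper bound on $n$, so enlarging the hidden layer does not spoil the optimal rate.

## V. Conclusion

A hidden layer need not know where the data lie in order to profit from their low dimension. With the multiscale assignment, ELM attains the optimal rate $m^{-2r/(2r+k)}$ for every smoothness and every input distribution on a set satisfying (A1). The cosine and the sine-integral sigmoid do so with the smallest possible order of neurons, and the standard sigmoids do so after regularization.

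Three questions remain. We do not know whether standard sigmoids require the additional factor $m^{1/(2r+k)}$ in the number of neurons. We do not claim that the factor $d^\ell$ is optimal for $r>1$. Finally, our bounds hold in expectation for each regression function, as in [3]. We have not proved that one draw of the hidden layer serves the whole smoothness class at once, as it does in [4] at the price of a logarithm.

## References

[1] G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, "Extreme learning machine: Theory and applications," *Neurocomputing*, vol. 70, pp. 489–501, 2006.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[3] X. Liu, S. Lin, J. Fang, and Z. Xu, "Is extreme learning machine feasible? A theoretical assessment (Part I)," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 1, pp. 7–20, 2015.

[4] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

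[5] J. Li, T. Mao, and J. Xu, "Sharp approximation on the sphere by linearized shallow networks with analytic activations," arXiv:2609.26276, 2026.

[6] P. Ming and H. Yu, "Spectral convergence of random feature method in multiple dimensions," arXiv:2609.03401, 2026.

[7] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Statist.*, vol. 49, 2021.

[8] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539, 2026.

[9] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks," arXiv:2610.22693, 2026.

[10] D. Needell, A. A. Nelson, R. Saab, P. Salanevich, and O. Schavemaker, "Random vector functional link networks for function approximation on manifolds," arXiv:2007.15776.

[11] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *J. Mach. Learn. Res.*, vol. 18, 2017.

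[12] A. Rudi and L. Rosasco, "Generalization properties of learning with random features," in *Proc. NIPS*, 2017.

[13] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees," in *Proc. ICML*, 2017.

[14] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," in *Proc. NeurIPS*, 2020.

[15] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, pp. 930–945, 1993.

[16] D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," in *Proc. 23rd ACM Nat. Conf.*, 1968, pp. 517–524.

[17] M. S. Floater and A. Iske, "Multistep scattered data interpolation using compactly supported radial basis functions," *J. Comput. Appl. Math.*, vol. 73, pp. 65–78, 1996.

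[18] S. Heinrich, "Multilevel Monte Carlo methods," in *Large-Scale Scientific Computing*. Berlin, Germany: Springer, 2001, pp. 58–67.

[19] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, vol. 64, pp. 76–102, 2002.

[20] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," *Math. Statist. Learn.*, vol. 4, 2021. Theorem numbering follows arXiv:2102.12919.

[21] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York, NY, USA: Springer, 2002.
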